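# The Size of the Gap Between the Gaussian RKHS and Neural Networks: A Uniform Approximation Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kumar, Parhi and Belkin showed that the Gaussian reproducing kernel Hilbert space (RKHS) on $\mathbb R^d$ contains functions of infinite norm in the Banach space of shallow ReLU networks. That result concerns exact representation. We determine how large the gap is when a uniform error $\epsilon$ is allowed. For the kernel with Mahalanobis matrix $M$, the network norm needed for the RKHS unit ball is $\Theta(\sqrt{\operatorname{tr}M}/\epsilon)$, with absolute constants. The width needed is $d/\epsilon^2$ up to a factor $O(\log^2(1/\epsilon))$, whereas $1/\epsilon^2$ kernel centers suffice. Moreover, every nonzero function in the RKHS needs $\Omega(\epsilon^{-2+2/d})$ neurons, whatever the activation and weights. This order is exact for machines with finitely many centers when $d\ge3$. The norm bound rests on a dimension-free inequality: the squared Gaussian maximum mean discrepancy is at most a constant times the product of total variation and halfspace discrepancy.

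## 1 Introduction

Kernel machines and shallow neural networks both build a predictor as a sum of simple units. A Gaussian kernel machine uses translates of
$$k(x)=\exp(-\|x\|_M^2/2),\qquad \|x\|_M^2=x^\top Mx,$$
each concentrated near a point. A shallow network uses ridge functions $x\mapsto h(u^\top x)$, each constant along hyperplanes. For ReLU networks the natural function space is the Radon bounded variation space $\mathcal R\mathrm{BV}^2$, whose seminorm $\mathcal R\mathrm{TV}^2$ measures the total weight of the neurons (Ongie et al., 2020; Parhi and Nowak, 2021).

On a ball, this space contains the Gaussian RKHS. Kumar et al. (2025) proved that the inclusion fails on $\mathbb R^d$, using infinitely many separated centers with non-summable coefficients. An infinite norm does not say how hard a function is to approximate, however. Their example has coefficients $1/i$, and truncating it gives uniform error $\epsilon$ with norm only $O(\log(1/\epsilon))$. This suggests two questions.

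> *How large can the gap be when the network only has to approximate the kernel machine?*
>
> *Does a gap require infinitely many centers?*

The table gives our answers for uniform error $\epsilon$ on all of $\mathbb R^d$. The first two rows hold for every $d$, every $M$ and every $\epsilon\le1/5$, with an absolute constant $C$. The last row concerns $\epsilon\to0$.

| Quantity | Lower bound | Upper bound |
|---|---|---|
| Norm, worst case over the unit ball | $\sqrt{\operatorname{tr}M}/(50\epsilon)$ | $C\sqrt{\operatorname{tr}M}/\epsilon$ |
| Width, worst case over the unit ball | $d/(50\epsilon^2)$ | $Cd\,\epsilon^{-2}\log^2(1/\epsilon)$ |
| Width, for a fixed $f\ne0$ | $c_f\,\epsilon^{-2+2/d}$ (any activation) | $C_f\,\epsilon^{-2+2/d}$ (finitely many centers, $d\ge3$) |

One example gives both worst-case lower bounds: $N$ distant collinear Gaussians with alternating signs (Theorem 7). The signs prevent any neuron from correlating with many centers at once. Boundedness at infinity forces the network to spend $d$ separate neurons on each center. The upper bounds of Section 4 show that no other example has a larger norm, up to a constant, or a larger width, up to logarithms. Section 6 answers the second question: a single center already produces a polynomial gap in width.

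## 2 Related Work

**Approximation on Unbounded Domains.** Wang and Qu (2019) showed that shallow networks cannot approximate nonzero functions in $L^p(\mathbb R^d)$ for $d\ge2$ and $p<\infty$. In the uniform norm, van Nuland (2023) proved that they can approximate every continuous function vanishing at infinity. Our results make this quantitative for the Gaussian RKHS. Other rates on $\mathbb R^d$ use a decaying weight (Neufeld and Schmocker, 2024) or a second hidden layer (Nguyen et al., 2026).

**Kernel Functions as Shallow Networks.** Barron (1993) and Bailey et al. (2019) represent Gaussians by networks on a ball, at a cost that grows with the radius. Lee (2026) gives $L^2$ bounds related to the exponential kernel, which depend on the input distribution. Our width bounds involve no radius, bandwidth or moment assumption. Bortolotto et al. (2026) use Hermite expansions to prove lower bounds for radial targets under norm bounds on the ridge profiles. In Section 6 we avoid such bounds by the rank–trace argument behind Vybíral's (2020) variant of the Schur product theorem. Our matching construction uses Matoušek's (1995) discrepancy theorem. Such methods also give optimal network rates on balls (Siegel, 2025).

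**Discrepancies Defined by Neurons.** The dual norms used below underlie the Radon–Kolmogorov–Smirnov test of Paik et al. (2023). Gerber et al. (2023) compare halfspace discrepancy with total variation and energy distance for smooth densities on a ball and for Gaussian mixtures, with dimension-dependent constants. Our comparison has an absolute constant and does not restrict the size of the support. Its proof borrows the IMS localization formula (Simon, 1983) and the separation of points of linear growth used in the theory of analytic capacity (Tolsa, 2014).

## 3 Problem Setup and Preliminaries

Constants $C,c>0$ are absolute unless they carry subscripts. Throughout, $Z\sim N(0,I_d)$ and $\omega\sim N(0,M)$, so that $k(x)=\mathbb E\cos(\omega^\top x)$. The norm $\|\cdot\|_\infty$ is taken over the whole space.

### 3.1 Gaussian Reproducing Kernel Hilbert Space

Fix a positive definite $M$, which absorbs the bandwidth, and put $\tau=\operatorname{tr}M$. Let $\mathcal H$ be the RKHS of $k(x-y)$ and $\mathcal B$ its unit ball. Every $f\in\mathcal B$ vanishes at infinity and satisfies
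$$\|f\|_\infty\le1,\qquad |f(x)-f(y)|\le\sqrt{2-2k(x-y)}\le\|x-y\|_M.\tag{1}$$
Subtracting $f(x)k(\cdot-x)$ from $f$ lowers $\|f\|_{\mathcal H}^2$ by $f(x)^2$. By iteration, every $f\in\mathcal B$ is uniformly within $\epsilon$ of a kernel machine with at most $\epsilon^{-2}$ centers.

### 3.2 Shallow Networks and the Radon Bounded Variation Space

A ReLU network of width $n$ is a function $\ell(x)+\sum_{j=1}^nv_j(w_j^\top x-b_j)_+$, with $\ell$ affine and $\|w_j\|=1$. We use the integral description of $\mathcal R\mathrm{BV}^2(\mathbb R^d)$ (Ongie et al., 2020; Parhi and Nowak, 2021). Its members are the functions
$$g(x)=\ell(x)+\int_{\mathbb S^{d-1}\times[0,\infty)}(w^\top x-b)_+\,d\lambda(w,b),\tag{2}$$
and $\mathcal R\mathrm{TV}^2(g)$ is the least total variation of such a signed measure $\lambda$. Restricting to $b\ge0$ loses nothing, since $t_+-(-t)_+=t$. Define
$$\mathsf R(f,\epsilon)=\inf\{\mathcal R\mathrm{TV}^2(g):\|f-g\|_\infty\le\epsilon\},$$
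and let $\mathsf W(f,\epsilon)$ be the least width of a ReLU network $g$ with $\|f-g\|_\infty\le\epsilon$. Width is invariant under invertible linear changes of variables, so **in proofs about width we take $M=I$**.

### 3.3 Dual Norms

For a finitely supported signed measure $\mu$, let $\|\mu\|_1$ be its total variation, and set
$$\|\mu\|_k^2=\iint k(x-y)\,d\mu(x)\,d\mu(y),\qquad \|\mu\|_{\rm half}=\sup_{H\text{ halfspace}}|\mu(H)|,$$
$$\|\mu\|_{\rm relu}=\sup\Big\{\int g\,d\mu:\mathcal R\mathrm{TV}^2(g)\le1\Big\}.$$
Here $\|\mu\|_k=\sup_{f\in\mathcal B}\int f\,d\mu$ is the maximum mean discrepancy. The last norm is infinite unless $\mu$ annihilates affine functions.

**Lemma 1.** *Let $X_0=\{0,e_1,\dots,e_d\}$. Let $\mathcal G$ be a nonempty convex set of functions such that each set $\{g\in\mathcal G:\max_{X_0}|g|\le a\}$ is compact under pointwise convergence. Suppose that*
$$\int f\,d\mu\le\sup_{g\in\mathcal G}\int g\,d\mu+\epsilon\|\mu\|_1$$
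*for all finitely supported $\mu$. Then $\|f-g\|_\infty\le\epsilon$ for some $g\in\mathcal G$.*

**Proof.** For finite $X\supseteq X_0$, the separation theorem shows that the distance from $f$ to $\mathcal G$ in $\ell_\infty(X)$ is at most $\epsilon$. The sets $\{g\in\mathcal G:\max_X|f-g|\le\epsilon'\}$, for $\epsilon'>\epsilon$, are thus compact and have the finite intersection property. Take $g$ in their intersection. ∎

The lemma applies to $\mathcal G=\{\mathcal R\mathrm{TV}^2\le K\}$. Indeed, for fixed $x$ the integrand in (2) is continuous and compactly supported in $(w,b)$, the measures form a weak-* compact ball, and a bound on $X_0$ bounds $\ell$.

### 3.4 Hat Functions

The hat $\Lambda(t)=(1-|t|)_+$ is a combination of three ReLUs. Put $\Lambda_{j,l}(t)=\Lambda(2^jt-l)$, where $l\in\mathbb Z$ if $j=0$, and $l$ is odd if $j\ge1$. Then $\sum_l\Lambda_{j,l}\le1$ for each $j$. A continuous $h$ has the pointwise Faber–Schauder expansion $h=\sum_j\sum_lc_{j,l}\Lambda_{j,l}$, with
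$$c_{0,l}=h(l),\qquad c_{j,l}=h\big(\tfrac l{2^j}\big)-\tfrac12h\big(\tfrac{l-1}{2^j}\big)-\tfrac12h\big(\tfrac{l+1}{2^j}\big)\quad(j\ge1).$$

**Lemma 2.** *With $\|h\|_{H^1}^2=\int(h^2+h'^2)$, we have $\sum_{j,l}2^jc_{j,l}^2\le3\|h\|_{H^1}^2$.*

**Proof.** For $j=0$, use $h(l)^2\le2\int_l^{l+1}(h^2+h'^2)$. For $j\ge1$, the numbers $2^{(j+1)/2}c_{j,l}$ are orthonormal Haar coefficients of $h'$, so Bessel's inequality applies. ∎

## 4 Upper Bounds on $\mathcal R\mathrm{TV}^2$ and Width

In this section we bound how large the gap can be. The main tool is the following inequality, proved in Appendix A.

**Theorem 3.** *For every $d$, every $M$ and every finitely supported signed measure $\mu$,*
$$\|\mu\|_k^2\le C\,\|\mu\|_1\,\min\big\{\|\mu\|_{\rm half},\ \sqrt\tau\,\|\mu\|_{\rm relu}\big\}.$$

**Proof Outline.** We truncate the cosine in $k(x)=\mathbb E\cos(\omega^\top x)$ smoothly at dyadic lengths $L$. The difference of consecutive truncations is a tiny kernel, but its ridge profile has variation of order $L$. Where $\mu$ is sparse, the smallness of the kernel suffices. Where $\mu$ is dense, its random projections concentrate on a short subset of the line, and Cauchy–Schwarz gains more than the factor $L$. ∎

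**Corollary 4.** *For every $f\in\mathcal B$ and $\epsilon>0$, $\ \mathsf R(f,\epsilon)\le C\sqrt\tau/\epsilon$.*

**Proof.** By Theorem 3 and the arithmetic–geometric mean inequality,
$$\int f\,d\mu\le\|\mu\|_k\le\frac{C\sqrt\tau}{\epsilon}\|\mu\|_{\rm relu}+\epsilon\|\mu\|_1.$$
Apply Lemma 1. ∎

In particular, data separated with margin $\gamma$ by a function in $\mathcal B$ are separated with margin $c\gamma^2/\sqrt\tau$ by a network with $\mathcal R\mathrm{TV}^2\le1$. The corresponding bound on width is proved in Appendix B.

**Theorem 5.** *For every $f\in\mathcal B$ and $0<\epsilon\le1/5$, $\ \mathsf W(f,\epsilon)\le Cd\,\epsilon^{-2}\log^2(1/\epsilon)$.*

**Proof Outline.** Analyticity in the bandwidth shows that $f$ is within $\epsilon$ of an average of ridge functions whose profiles have mean squared $H^1$ norm $O(\log(1/\epsilon))$. We expand the profiles in hats and sample each hat in proportion to its energy. The resulting variance is bounded uniformly over $\mathbb R^d$. ∎

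## 5 A Sequence of Kernel Machines with Extremal $\mathcal R\mathrm{TV}^2$ and Width

We now show that these bounds are attained, the second up to its logarithms. Since weights are unrestricted, we first rule out cancellation between large ridge terms.

**Lemma 6.** *Let $g$ be a ReLU network with $\|g\|_\infty\le B$. Grouping parallel neurons, one can write $g(x)=a+\sum_ph_p(u_p^\top x)$ with $\|h_p\|_\infty\le B$. Here the unit vectors $u_p$ are pairwise nonparallel, and $h_p(u_p^\top x)$ differs from the sum of the $p$th group by an affine function.*

**Proof.** Write $g=\ell+\sum_pg_p(u_p^\top x)$ and fix $p$. Choose $y\perp u_p$ with $u_q^\top y\ne0$ for all $q\ne p$. Given $S>0$, for all large $r$ the other groups are affine on the segment $\{ry+tu_p:|t|\le S\}$. On this segment,
$$g(ry+tu_p)=g_p(t)+\alpha t+\beta_r,$$
where $\alpha$ depends on neither $r$ nor $S$. Hence $g_p(t)+\alpha t$ has oscillation at most $2B$ on $\mathbb R$. Subtracting a constant gives $h_p$. Finally, $g-\sum_ph_p(u_p^\top x)$ is affine and bounded, so it is constant. ∎

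### 5.1 Construction of an Extremal Sequence

Like Kumar et al. (2025), we use centers separated along one direction. Fix $z$ with $\|z\|_M=1$ and a spacing $D>0$, and let
$$x_i=iDz,\qquad f_N=\sum_{i=1}^N(-1)^ik(\cdot-x_i).$$
Since an alternating sum with decreasing terms has the sign of its first term,
$$\|f_N\|_{\mathcal H}^2=N+2\sum_{l=1}^{N-1}(-1)^l(N-l)e^{-l^2D^2/2}\le N.\tag{3}$$

**Theorem 7.** *For every $N$, $d$ and $M$, and all sufficiently large $D$,*
$$\mathsf R(f_N,1/5)\ge N\sqrt\tau/5,\qquad \mathsf W(f_N,1/5)\ge dN.$$

**Proof.** Let $\|f_N-g\|_\infty\le1/5$.

**Bounding the norm.** Put $s^2=8/\tau$ and
$$\mathcal L(F)=\sum_{i=1}^N(-1)^i\big(F(x_i)-\mathbb EF(x_i+sZ)\big).$$
This functional annihilates affine functions. On a neuron with $\|w\|=1$ it takes the value
$$-\sum_{i=1}^N(-1)^i\varphi(w^\top x_i-b),\qquad\varphi(t)=\mathbb E(sZ_1-|t|)_+.$$
The numbers $\varphi(w^\top x_i-b)$ lie in $[0,s/\sqrt{2\pi}]$. The indices at which they exceed any given level form an interval, and the sum of $(-1)^i$ over an interval is $0$ or $\pm1$. Integrating over the level bounds the alternating sum in absolute value by $s/\sqrt{2\pi}$. By (2) and Fubini's theorem,
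$$|\mathcal L(g)|\le\frac2{\sqrt{\pi\tau}}\,\mathcal R\mathrm{TV}^2(g).$$

On the other hand, as $D\to\infty$,
$$\mathcal L(f_N)\to N\big(1-\det(I+s^2M)^{-1/2}\big)\ge N\big(1-(1+s^2\tau)^{-1/2}\big)=\tfrac23N.$$
Also $|\mathcal L(f_N-g)|\le2N/5$. Thus $\mathcal L(g)\ge N/4$ for large $D$, which gives $\mathcal R\mathrm{TV}^2(g)\ge N\sqrt{\pi\tau}/8\ge N\sqrt\tau/5$.

**Bounding the width.** Take $M=I$ and $z=e_1$, and suppose that $g$ has width less than $dN$. Apply Lemma 6 with $B=N+1$. Call a direction $u_p$ *transverse* if $|u_p^\top e_1|>15/D$.

A hyperplane with a transverse normal meets at most one of the balls of radius $7$ about the centers. Hence the ball about some $x_i$ meets the hyperplanes of at most $d-1$ transverse neurons. Choose a unit vector $v$ orthogonal to their normals. Let $Y$ have a fixed smooth density $\vartheta$ supported in the ball of radius $1/10$ about the origin. With $X=x_i+Y$, define
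$$\mathcal D(F)=\mathbb E\big[F(X)-F(X+3e_1)-F(X+3v)+F(X+3e_1+3v)\big].$$
On the ball about $x_i$, the transverse terms of $g$ add up to an affine function plus a function invariant along $v$. So $\mathcal D$ annihilates them.

For any other term, $x\mapsto\mathbb Eh_p(u_p^\top(x+Y))$ is a ridge function whose gradient is parallel to $u_p$ and has length at most $B\|\nabla\vartheta\|_1$. Its derivative along $e_1$ is therefore at most $15B\|\nabla\vartheta\|_1/D$ in absolute value. Summing over these terms,
$$|\mathcal D(g)|\le90\,dNB\,\|\nabla\vartheta\|_1/D.$$
For large $D$, uniformly in $i$ and $v$,
$$|\mathcal D(f_N)|\ge e^{-1/200}-2e^{-2.9^2/2}-o(1)>0.9.$$
For large $D$ these two estimates contradict $|\mathcal D(f_N-g)|\le4/5$. ∎

**Corollary 8 (Size of the gap).** *For every $d$, every $M$ and every $0<\epsilon\le1/5$,*
$$\frac{\sqrt{\operatorname{tr}M}}{50\,\epsilon}\le\sup_{f\in\mathcal B}\mathsf R(f,\epsilon)\le\frac{C\sqrt{\operatorname{tr}M}}\epsilon,\qquad \frac d{50\,\epsilon^2}\le\sup_{f\in\mathcal B}\mathsf W(f,\epsilon)\le\frac{Cd\log^2(1/\epsilon)}{\epsilon^2}.$$

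**Proof.** Take $N=\lfloor(5\epsilon)^{-2}\rfloor\ge1/(50\epsilon^2)$. By (3), $5\epsilon f_N\in\mathcal B$, and Theorem 7 gives both lower bounds. The upper bounds are Corollary 4 and Theorem 5. ∎

The seminorm $\mathcal R\mathrm{TV}^2$ is lower semicontinuous on $\mathcal H$, and we have shown it to be unbounded on $\mathcal B$. Baire's theorem therefore recovers $\mathcal H\not\subset\mathcal R\mathrm{BV}^2(\mathbb R^d)$ in every dimension, odd or even.

## 6 A Gap for Every Kernel Machine

An *$n$-term ridge sum* is a function $\sum_{j=1}^nh_j(u_j^\top x)$ with unit vectors $u_j$ and arbitrary measurable, locally bounded profiles $h_j$. A ReLU network of width $n$ is an $(n+1)$-term ridge sum. The next lemma says that a short ridge sum which is large near the origin cannot decay quickly.

**Lemma 9.** *If $g$ is a bounded $n$-term ridge sum and $0<s\le r$, then*
$$\big(\mathbb Eg(sZ)\big)^2\le n\,\frac rs\,\mathbb E\big[g(rZ)^2\big].$$

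**Proof.** Rescale so that $r=1$, and merge parallel directions. Fix $j$, and for each $l\ne j$ choose $y_l\perp u_l$ with $u_j^\top y_l=1$. Taking finite differences of $g$ along all the $y_l$ shows that the $(n-1)$th unit-step difference of $h_j$ is bounded. So $h_j$ has polynomial growth, and we may expand it in orthonormal Hermite polynomials, with coefficients $a_{j,m}$. This gives
$$\mathbb E[g(Z)^2]=\sum_{m\ge0}E_m,\qquad E_m=\sum_{j,l}a_{j,m}a_{l,m}(u_j^\top u_l)^m\ge0.$$
For $m=2p$, the number $E_m$ is the squared Frobenius norm of the symmetric matrix $\sum_ja_{j,m}u_j^{\otimes p}(u_j^{\otimes p})^\top$. This matrix has rank at most $n$ and trace $\sum_ja_{j,m}$. Hence $nE_m\ge(\sum_ja_{j,m})^2$.

Let $h$ be the even part of $\sum_jh_j$. Summing over even $m$ gives $\mathbb E[h(Z_1)^2]\le n\,\mathbb E[g(Z)^2]$. Moreover, $\mathbb Eg(sZ)=\mathbb Eh(sZ_1)$, and the density of $sZ_1$ is at most $1/s$ times that of $Z_1$. Cauchy–Schwarz finishes the proof. ∎

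**Theorem 10.** *Let $f\in\mathcal B$ be nonzero and put $a=\|f\|_\infty$.*

*(i) If $0<\epsilon\le a/4$ and an $n$-term ridge sum $g$ satisfies $\|f-g\|_\infty\le\epsilon$, then*
$$n\ge\frac{a^3\,\epsilon^{-2+2/d}}{64\sqrt{\min\{d,\,4\log(1/\epsilon)\}}}.$$

*(ii) If $d\ge3$ and $f$ has finitely many centers, then $\mathsf W(f,\epsilon)=\Theta_f(\epsilon^{-2+2/d})$ as $\epsilon\to0$.*

**Proof.** Take $M=I$ and translate so that $|f(0)|=a$. Let $s=a/(4\sqrt d)$. By (1), $|\mathbb Ef(sZ)|\ge3a/4$, so $|\mathbb Eg(sZ)|\ge a/2$.

Let $r^2=\epsilon^{-4/d}-1$, which is at least $\frac4d\log(1/\epsilon)\ge s^2$, and let $P$ be the law of $rZ$. Then
$$\sup_x\int k(x-y)\,dP(y)=(1+r^2)^{-d/2}=\epsilon^2.$$
The reproducing property and the Schur test give
$$\int f^2\,dP\le\Big(\iint k(x-y)f(x)f(y)\,dP(x)\,dP(y)\Big)^{1/2}\le\epsilon\Big(\int f^2\,dP\Big)^{1/2}.$$
Thus $\int f^2dP\le\epsilon^2$ and $\mathbb E[g(rZ)^2]\le4\epsilon^2$. Lemma 9 yields $n\ge a^3/(64\epsilon^2r\sqrt d)$. Part (i) follows because
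$$dr^2=d\,\epsilon^{-4/d}(1-\epsilon^{4/d})\le\epsilon^{-4/d}\min\{d,4\log(1/\epsilon)\}.$$
This also gives the lower bound in (ii). The upper bound is proved in Appendix C. ∎

The unbounded domain is essential here. On a fixed ball, a Gaussian is within $\epsilon$ of a polynomial of degree $O(\log(1/\epsilon))$. Such a polynomial is a ridge sum with $O_d(\log^{d-1}(1/\epsilon))$ terms (Pinkus, 2015).

## 7 Conclusion

The gap found by Kumar et al. (2025) survives approximation, and its size is polynomial in $d$ and $1/\epsilon$. We determined the worst-case norm up to an absolute constant. The worst-case width exceeds the number of kernel centers needed by a factor $d$, up to logarithms, and for $d\ge2$ even one center requires polynomially many neurons. We have not determined whether a logarithmic factor is needed in Theorem 5, or whether Theorem 10(ii) holds for $d=2$.

## Appendix A. A Dimension-Free Discrepancy Inequality

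This appendix proves Theorem 3. Write $m=\|\mu\|_1$ and $|x|=\|x\|_M$, and let $B(x,r)$ denote closed balls in this norm. For a measure $\nu$, let $\nu_\omega$ be its image under $x\mapsto\omega^\top x$.

A Schwartz function $\psi$ satisfies $\psi(t)=\int\psi'(b)\mathbf 1\{t>b\}\,db=\int\psi''(b)(t-b)_+\,db$. Therefore
$$\|\psi*\mu_\omega\|_\infty\le\delta(\omega)\big(\|\psi'\|_1+\|\psi''\|_1\big)\tag{4}$$
holds with $\delta(\omega)=\|\mu\|_{\rm half}$, and also with $\delta(\omega)=\|\omega\|\,\|\mu\|_{\rm relu}$ when this is finite. Since $\mathbb E\|\omega\|^2=\tau$, by homogeneity it suffices to prove
$$\|\mu\|_k^2\le Cm\quad\text{whenever (4) holds with }\mathbb E\delta(\omega)^2\le1.$$

**Step 1: Truncated kernels.** Fix a real $\phi\in C_c^\infty((-\frac12,\frac12))$ with integral $1$ and vanishing moments of orders $1,\dots,16$. For $L\ge1$ put
$$\psi_L(t)=\int\phi(u)\cos\big((1+\tfrac uL)t\big)\,du,\qquad k_L(x)=\mathbb E\psi_L(\omega^\top x)=\int\phi(u)\,k\big((1+\tfrac uL)x\big)\,du.$$
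We have $\psi_L(t)=\operatorname{Re}\big(e^{it}\hat\phi(-t/L)\big)$, so $\|\psi_L'\|_1+\|\psi_L''\|_1\le CL$. The Fourier transform of $\psi_L$ is supported in $\frac12\le|s|\le\frac32$. For $s\in[\frac12,\frac32]$, the 17th derivative of $s\mapsto e^{-s^2|x|^2/2}$ is bounded by $Ce^{-|x|}$. Taylor's theorem at $s=1$ then gives
$$|k_L(x)-k(x)|\le CL^{-17}e^{-|x|}.\tag{5}$$

Fix also a real even Schwartz function $\eta$ such that $\hat\eta=1$ on $\frac12\le|s|\le\frac32$ and $\hat\eta$ is supported in $\frac14\le|s|\le2$. Then $\eta*\psi_L=\psi_L$. Let
$$q(x)=\mathbb E(\eta*\eta)(\omega^\top x)=\frac1{2\pi}\int\hat\eta(s)^2k(sx)\,ds.$$
Thus $0\le q(x)\le Ce^{-|x|}$. Averaging (4) over $\omega$ gives
$$\|q*\mu\|_\infty\le C,\qquad\|k_1*\mu\|_\infty\le C.\tag{6}$$

Set $\Delta=k_{2L}-k_L$. We will show that
$$\Big|\int(\Delta*\mu)\,d\mu\Big|\le Cm/L.\tag{7}$$
Summing (7) over $L=1,2,4,\dots$ and using (5) and (6) proves the theorem.

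**Step 2: Light points.** Put $T=L^8$. Call $x\in\operatorname{supp}\mu$ *heavy* if $|\mu|(B(x,r))>T^2r$ for some $r\ge1$, and *light* otherwise. Summing over shells of unit width, a light point satisfies
$$\int(1+|x-y|^2)\,e^{-|x-y|}\,d|\mu|(y)\le CT^2.\tag{8}$$
Let $\chi(x)=(1-\operatorname{dist}(x,\text{heavy points})/T)_+$, with $\chi=0$ if there are no heavy points, and put $\nu=\chi\mu$. The measure $\mu-\nu$ lives on light points. By (5) and (8),
$$\Big|\int(\Delta*\mu)\,d(\mu-\nu)\Big|\le CL^{-17}T^2m=Cm/L.\tag{9}$$

**Step 3: Energy of the heavy part.** Expanding the square and applying the localization identity,
$$\begin{aligned}\mathbb E\|\eta*\nu_\omega\|_2^2&=\iint q(x-y)\,\chi(x)\chi(y)\,d\mu(x)\,d\mu(y)\\&=\int\chi^2\,(q*\mu)\,d\mu-\frac12\iint q(x-y)\big(\chi(x)-\chi(y)\big)^2d\mu(x)\,d\mu(y).\end{aligned}$$
The first term is at most $Cm$ by (6). The second integrand vanishes unless $x$ or $y$ is light, and $(\chi(x)-\chi(y))^2\le|x-y|^2/T^2$. By (8), that term is also at most $Cm$ in absolute value. Hence
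$$\mathbb E\|\eta*\nu_\omega\|_2^2\le Cm.\tag{10}$$

**Step 4: Projections of the heavy part.** Choose a witnessing ball for each heavy point. The finite Vitali lemma selects disjoint ones, $B(z_i,r_i)$, whose triples cover all heavy points. Disjointness gives $\sum_ir_i\le m/T^2$. With $\rho_i=4Tr_i\ge3r_i+T$, the balls $B(z_i,\rho_i)$ cover $\operatorname{supp}\nu$. The set
$$U_\omega=\bigcup_i\big\{t\in\mathbb R:|t-\omega^\top z_i|\le2\sqrt T\rho_i\big\}$$
has length at most $16m/\sqrt T$.

Let $x\in B(z_i,\rho_i)$. By Chebyshev's inequality, $|\omega^\top(x-z_i)|\le\sqrt T\rho_i$ with probability at least $1-1/T$. On this event, $\omega^\top x$ is at distance at least $\sqrt T$ from the complement of $U_\omega$. Since $\eta$ is Schwartz, the random variable $\int_{U_\omega^c}|\eta(t-\omega^\top x)|\,dt$ has $L^2$ norm at most $CT^{-1/2}$.

Now use Cauchy–Schwarz and (10) on $U_\omega$, and Minkowski's inequality on its complement:
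$$\big(\mathbb E\|\eta*\nu_\omega\|_1^2\big)^{1/2}\le\big(16m/\sqrt T\big)^{1/2}(Cm)^{1/2}+CmT^{-1/2}\le Cm/L^2.\tag{11}$$

**Step 5: Combining the estimates.** Let $\psi=\psi_{2L}-\psi_L$. Since $\eta$ is even and $\eta*\psi=\psi$,
$$\int(\Delta*\mu)\,d\nu=\mathbb E\int(\psi*\mu_\omega)\,d\nu_\omega=\mathbb E\int(\psi*\mu_\omega)(t)\,(\eta*\nu_\omega)(t)\,dt.$$
By (4), Cauchy–Schwarz and (11), the absolute value is at most
$$CL\,\mathbb E\big[\delta(\omega)\|\eta*\nu_\omega\|_1\big]\le Cm/L.$$
Together with (9), this proves (7). ∎

## Appendix B. Sampling a Network of Near-Optimal Width

This appendix proves Theorem 5. It suffices to reach error $4\epsilon$ with the stated width.

**Step 1: Ridge profiles in $H^1$.** We claim that there is a measurable family $(h_\omega)$ in $H^1(\mathbb R)$ with
$$\mathbb E\|h_\omega\|_{H^1}^2\le A:=C\log(1/\epsilon),\qquad\sup_x\big|f(x)-\mathbb Eh_\omega(\omega^\top x)\big|\le\epsilon.\tag{12}$$
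We may take $A\ge1$. Let $\mathcal G$ be the set of functions $x\mapsto\mathbb Eh_\omega(\omega^\top x)$ whose profiles satisfy the first condition. It is convex, and it is pointwise compact because balls in a Hilbert space are weakly compact.

For finitely supported $\mu$, put
$$G(s)=\mathbb E|\hat\mu(s\omega)|^2=\iint e^{-s^2\|x-y\|^2/2}\,d\mu(x)\,d\mu(y),$$
which is nonnegative for real $s$. By Plancherel's theorem, $\sup_{g\in\mathcal G}\int g\,d\mu=\sqrt{AS}$, where
$$S=\frac1{2\pi}\int_{\mathbb R}\frac{G(s)}{1+s^2}\,ds=\frac1{2\pi}\int_{\mathbb R}\frac{G(e^u)}{\cosh u}\,du.$$

The function $\Phi(u)=G(e^u)e^{-u^2}$ is entire. On the strip $|\operatorname{Im}u|\le\pi/4$ we have $\operatorname{Re}e^{2u}\ge0$, so $|\Phi(u)|\le C\|\mu\|_1^2e^{-(\operatorname{Re}u)^2}$. Shifting the contour gives $|\hat\Phi(\xi)|\le C\|\mu\|_1^2e^{-\pi|\xi|/4}$. Positivity on the real line gives $|\hat\Phi(\xi)|\le\int\Phi\le CS$. In the Fourier inversion formula, use the second bound for $|\xi|\le L$ and the first elsewhere:
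$$\|\mu\|_k^2=\Phi(0)\le CLS+Ce^{-\pi L/4}\|\mu\|_1^2.$$
Taking $L$ to be a large multiple of $\log(1/\epsilon)$ gives $\|\mu\|_k\le\sqrt{AS}+\epsilon\|\mu\|_1$. Lemma 1 now proves (12).

**Step 2: Importance sampling.** Let $c_{j,l}(\omega)$ be the hat coefficients of $h_\omega$, and set to zero those with $|c_{j,l}(\omega)|\le2^{-j}\epsilon$. This changes each profile by at most $2\epsilon$. By Lemma 2, the remaining coefficients satisfy
$$V:=\mathbb E\sum_{j,l}2^jc_{j,l}(\omega)^2\le3A.$$
If $V=0$, the zero network suffices. Otherwise, let $P$ be the probability measure on triples $(\omega,j,l)$ with density $2^jc_{j,l}(\omega)^2/V$ with respect to the law of $\omega$ times counting measure. On the triples with nonzero coefficient, define
$$F_x(\omega,j,l)=\frac V{2^jc_{j,l}(\omega)}\,\Lambda_{j,l}(\omega^\top x).$$
Write $PF$ for $\int F\,dP$. For every $x\in\mathbb R^d$,
$$|PF_x-f(x)|\le3\epsilon,\qquad|F_x|\le U:=3A/\epsilon,\qquad PF_x^2\le V\sum_{j\ge0}2^{-j}\le\sigma^2:=6A.$$

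**Step 3: Uniform deviation.** We use Corollary 5.1 of Chernozhukov et al. (2014), in the following form. Let $\mathcal F$ be a countable class bounded by $U$, with $PF^2\le\sigma^2\le U^2$. Suppose that for all $Q$ and $0<t\le1$, its $L^2(Q)$ covering number at radius $tU$ is at most $(K/t)^v$, where $K\ge e$ and $v\ge1$. Then the empirical measure $P_n$ of $n$ independent samples satisfies
$$\mathbb E\sup_{\mathcal F}|P_nF-PF|\le C\Big(\sigma\sqrt{vJ/n}+UvJ/n\Big),\qquad J=\log(KU/\sigma).\tag{13}$$

The functions $(\omega,j,l)\mapsto2^j\omega^\top x-l$ lie in a vector space of dimension $d+1$. The hat $\Lambda$ is a difference of two monotone functions with values in $[0,1]$. The prefactor in $F_x$ is bounded by $U$ and does not depend on $x$. The standard VC bounds (van der Vaart and Wellner, 1996, Theorem 2.6.7 and Lemmas 2.6.15 and 2.6.18) therefore verify the covering hypothesis for $\{F_x:x\in\mathbb Q^d\}$, with $K=C$ and $v=Cd$.

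Here $J\le C\log(1/\epsilon)$, so (13) is at most $\epsilon$ for $n=\lceil CAd\,\epsilon^{-2}\log(1/\epsilon)\rceil$. By continuity in $x$, some sample satisfies $|P_nF_x-f(x)|\le4\epsilon$ on all of $\mathbb R^d$. The function $x\mapsto P_nF_x$ is a ReLU network of width at most $3n$. ∎

## Appendix C. The Exact Width for Finitely Many Centers

This appendix proves the upper bound in Theorem 10(ii). By linearity and translation, it suffices to approximate $k$, with $M=I$. Put
$$\kappa=\frac12+\frac1{2(d-1)},\qquad p=\frac1{1+\kappa}.$$
Since $d\ge3$, we have $\kappa<1$ and $p>1/2$.

Matoušek (1995) proved that any $N$ points in $\mathbb R^{d-1}$ can be colored with two colors so that every halfspace has imbalance at most $C_dN^{1-\kappa}$. We use its standard consequence, obtained by repeatedly halving a large random sample. For every absolutely continuous probability measure on $\mathbb R^{d-1}$ and every $n\ge1$, some probability measure with at most $n$ atoms agrees with it to within $C_dn^{-\kappa}$ on all halfspaces.

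**Step 1: Reduction to $d-1$ variables.** Split $k(x)=\mathbb E\cos(\omega^\top x)$ into $d$ parts, according to which coordinate of $\omega$ is largest in absolute value. By symmetry we treat only the first. Substituting $\omega=s(1,v)$ and writing $x=(x_1,x')$, this part equals
$$\int_{[-1,1]^{d-1}}H_v(x_1+v^\top x')\,dv,\qquad H_v(t)=(2\pi)^{-d/2}\int_{\mathbb R}|s|^{d-1}e^{-s^2(1+\|v\|^2)/2}\cos(st)\,ds.$$
The function $|s|^{d-1}$ is twice continuously differentiable. Two integrations by parts give $|H_v(t)|+|H_v''(t)|\le C_d(1+|t|)^{-2}$, uniformly in $v$. The hat coefficients $c_{j,l}(v)$ of $H_v$ therefore satisfy
$$m_{j,l}:=\int|c_{j,l}(v)|\,dv\le C_d\,4^{-j}(1+2^{-j}|l|)^{-2}.$$
Because $2p>1$,
$$\sum_{j,l}m_{j,l}^p\le C_d\sum_{j\ge0}2^{j(1-2p)}<\infty.\tag{14}$$

**Step 2: Discretizing each hat.** Our part of $k$ is the absolutely convergent sum
$$\sum_{j,l}\int c_{j,l}(v)\,\Lambda_{j,l}(x_1+v^\top x')\,dv.$$
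For every $x\in\mathbb R^d$,
$$\Lambda_{j,l}(x_1+v^\top x')=\int\Lambda_{j,l}'(t)\,\mathbf 1\{x_1+v^\top x'>t\}\,dt.$$
As a function of $v$, this is a mixture of halfspace indicators (or constants) of total weight $\|\Lambda_{j,l}'\|_1=2$.

Given $n\ge1$, let $n_{j,l}=\lfloor n\,m_{j,l}^p\rfloor$. Approximate the positive and negative parts of the measure $c_{j,l}(v)\,dv$ with $n_{j,l}$ atoms each, and discard the term if $n_{j,l}=0$. In either case, the error of this term is at most
$$C_d\,m_{j,l}(1+n_{j,l})^{-\kappa}\le C_d\,n^{-\kappa}m_{j,l}^{1-p\kappa}=C_d\,n^{-\kappa}m_{j,l}^p,$$
uniformly in $x$. By (14), the total error is at most $C_dn^{-\kappa}$ and the number of atoms is at most $C_dn$. Each atom costs three ReLUs. Since $1/\kappa=2-2/d$, we obtain $\mathsf W(k,\epsilon)\le C_d\,\epsilon^{-2+2/d}$ for $0<\epsilon\le1$. ∎
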